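\documentclass[12pt,twoside]{amsart}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{a4wide}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\B{\mathcal{B}}
\def\Lag{\mathcal{L}}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title[Elementary duality for robust rational inattention]{An Elementary Proof of Duality in Finite Distributionally Robust Rational Inattention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the main theorem of Melo (2026). That theorem turns a finite rational inattention problem, whose prior ranges over a $\phi$-divergence ball of positive radius around a full-support benchmark, into a finite-dimensional concave program. The proof covers every lower semicontinuous convex $\phi$ with $\phi(1)=0$ and quotes no duality, separation, or minimax theorem. The adversary's problem is linear on the epigraph of $\phi$, and each of the two multipliers is obtained as a number lying between two families of ratios. We also make precise the convention at a zero multiplier under which the dual maximum is always attained. Finally, we replace the two applications of Sion's theorem that connect the program to the choice of a stochastic rule by one mixing inequality.
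\end{abstract}

\maketitle

\section{Introduction}\label{s1}

A rationally inattentive decision maker (DM) weighs the value of information against the cost of processing it \citep{Sims2003}. When this cost is Shannon mutual information and there are finitely many actions, the rational inattention (RI) problem reduces to a concave maximization over the unconditional choice probabilities \citep{MM2015}. The reduction takes the prior as given.
\smallskip

\citet{Melo2026} instead lets an adversary pick the prior from a $\phi$-divergence ball. The main theorem for this distributionally robust (DRO-RI) model replaces the adversary by two scalar variables: a multiplier $\lambda$ on the radius of the ball and a multiplier $\eta$ on total probability. The essential point is that suitable multipliers exist. The original proof takes this from the general existence theorem for Kuhn--Tucker vectors \citep[Thm.~28.2]{Rockafellar1970}, which rests in turn on separation theorems for convex sets.
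\smallskip

This paper proves the theorem from first principles. We keep its hypotheses: finitely many states and actions, a benchmark prior with full support, a positive radius, and a lower semicontinuous convex $\phi$ with $\phi(1)=0$, possibly non-smooth and possibly infinite at some points.
\smallskip

Our first and main contribution is the proof itself (Theorem~\ref{Thm}). We let the adversary choose, in each state, a point in the epigraph of $\phi$. The objective is then linear, and both constraints are linear equations. A linear equation can be removed by a four-line argument: mixing a point that overshoots it with one that undershoots it gives an inequality between two ratios, and any number between the two families of ratios is a multiplier. Doing this twice gives $\lambda$ and $\eta$. The same formulation displays the dual objective as an infimum of concave functions, so joint concavity needs no facts about conjugates or perspectives.
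\smallskip

Our second contribution concerns the meaning of $\lambda\phi^*(s/\lambda)$ at $\lambda=0$. With the standard meaning, the dual maximum is always attained. The proof in \citet{Melo2026} uses a value that agrees with the standard one when $\phi$ is finite on $(0,\infty)$. For other $\phi$, that value still gives concavity and the correct supremum (Proposition~\ref{Zero}), but a maximizer need not exist (Example~\ref{Ex}).
\smallskip

Our third contribution is a direct proof that, for a nonempty compact convex set of priors, the max--min problem over stochastic choice rules reduces to the one over unconditional probabilities (Proposition~\ref{Reduction}). \citet{Melo2026} obtains this from two applications of Sion's minimax theorem. The whole passage from the behavioral model to the concave program is thus elementary.

\subsection{Related literature}\label{s11}

Prior ambiguity in RI is studied by \citet{HMX2025} with a Kullback--Leibler penalty and by \citet{Melo2026} with general divergence balls. The dual formula for a worst-case expectation over such a ball is well known; see \citet{BenTal2013}, \citet{Shapiro2017}, and \citet{DommelPichler2020}. These derivations appeal to general Lagrangian duality. \citet[App.~D.1]{CarmonHausler2022} introduce the two multipliers one after the other, as we do, and invoke strong duality for each.
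\smallskip

Closest in aim is the short proof of Wasserstein duality by \citet{ZYG2022}, who apply the Legendre transform twice to the worst-case value as a function of the radius. \citet[Prop.~2.1]{ReyBellet2026} records the corresponding argument for divergence balls. It relies on the Fenchel--Moreau theorem and removes the radius constraint only, so in the present problem a second duality argument is still needed for $\eta$. Our proof uses neither a value function nor biconjugation. It treats both constraints by the same step and gives attainment together with equality of values.
\smallskip

The ingredients are classical, and we claim only their arrangement into a short proof of this theorem. The ratio argument (Lemma~\ref{Ratio}) is the one-dimensional extension step in the proof of the Hahn--Banach theorem, which goes back to \citet{Helly1912}. It is also one step of Fourier--Motzkin elimination, a method that \citet{BMR2013} develop into a general approach to convex duality. The link between the perspective of $\phi^*$ and the epigraph of $\phi$ is in \citet[\S13]{Rockafellar1970}. The mixing inequality behind Proposition~\ref{Reduction} adapts the proof of the saddle-point property of channel capacity \citep{Kemperman1974}.
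\smallskip

Section~\ref{s2} sets up the model, Section~\ref{s3} states the duality theorem and explains the argument, and Section~\ref{s4} closes. Appendix~\ref{Proofs} contains complete proofs. The proof of the main theorem is in \S\ref{PfLemma}--\S\ref{PfThm} and uses neither proposition.

\section{The RI model}\label{s2}

The set of actions $A=\{1,\ldots,n\}$ and the set of states $\Theta$ are finite, and action $a$ pays $u(a,\theta)\in\RR$ in state $\theta$. Write $\Delta_n$ and $\Delta(\Theta)$ for the probability vectors on $A$ and on $\Theta$. A stochastic choice rule $P$ assigns a vector $p(\theta)\in\Delta_n$ to each state, and $\mathcal P$ is the set of these rules. Under a prior $\nu$, the rule has marginal $q_\nu\triangleq\sum_\theta\nu(\theta)p(\theta)$ and net payoff
\begin{equation}\label{F}
F(P,\nu)\triangleq\EE_\nu\Big[\sum_{a\in A}p_a(\theta)u(a,\theta)-\xi D\big(p(\theta)\,\|\,q_\nu\big)\Big].
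\end{equation}
Here $\xi>0$ is the unit cost of information, and $D(p\|q)=\sum_ap_a\log(p_a/q_a)\in[0,\infty]$ is relative entropy. Terms with zero weight are omitted from sums and expectations.
\smallskip

For $x\in\Delta_n$, define
\begin{equation}\label{H}
H(x,\theta)\triangleq\xi\log\sum_{a\in A}x_ae^{u(a,\theta)/\xi},
\qquad
p^x_a(\theta)\triangleq x_a\,e^{(u(a,\theta)-H(x,\theta))/\xi}.
\end{equation}
The rule $P^x=\{p^x(\theta)\}_{\theta\in\Theta}$ is the generalized logit of \citet{MM2015}. As $\xi$ times the logarithm of a positive linear function, $H(\cdot,\theta)$ is finite, continuous, and concave on $\Delta_n$.

\subsection{The robust problem}

Let the DM entertain a nonempty compact convex set of priors $\B\subseteq\Delta(\Theta)$, and put
\begin{equation}\label{Primal}
v(x)\triangleq\min_{\nu\in\B}\EE_\nu[H(x,\theta)],
\qquad
\upsilon^\star\triangleq\max_{x\in\Delta_n}v(x).
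\end{equation}
The maximum exists because $v$, an infimum of continuous functions, is upper semicontinuous. The next result, whose value identity is Proposition~2 of \citet{Melo2026}, explains why (\ref{Primal}) is the problem of interest.

\begin{proposition}\label{Reduction}
For every nonempty compact convex $\B\subseteq\Delta(\Theta)$,
\[
\max_{P\in\mathcal P}\min_{\nu\in\B}F(P,\nu)=\upsilon^\star .
\]
If $x$ maximizes $v$, then $P^x$ is an optimal rule. If $P$ is an optimal rule and $\nu^\star$ minimizes $F(P,\cdot)$ on $\B$, then its marginal $q_{\nu^\star}$ maximizes $v$.
\end{proposition}

The proof, in \S\ref{PfRed}, moves the worst-case prior for a given rule slightly toward an arbitrary member of $\B$. It never exchanges a maximum with a minimum.

\section{The DRO-RI Model}\label{s3}

\subsection{Divergences and uncertainty sets}

We work under the hypotheses of Theorem~1 of \citet{Melo2026}.

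\begin{assumption}\label{Reg}
The function $\phi:[0,\infty)\to\RR\cup\{+\infty\}$ is convex and lower semicontinuous, and $\phi(1)=0$. The benchmark $\mu\in\Delta(\Theta)$ satisfies $\mu(\theta)>0$ for every $\theta$. The radius $\rho$ is positive.
\end{assumption}

From now on, the set of priors in (\ref{Primal}) is
\[
\B=\B_\phi(\mu)\triangleq\{\nu\in\Delta(\Theta):I_\phi(\nu,\mu)\le\rho\},
\qquad
I_\phi(\nu,\mu)\triangleq\EE_\mu\Big[\phi\Big(\frac{\nu(\theta)}{\mu(\theta)}\Big)\Big].
\]
This set contains $\mu$, is convex, and is compact by lower semicontinuity.
\smallskip

Let $\dom\phi$ be the interval on which $\phi$ is finite, and let $\phi^*(s)=\sup_{t\ge0}\{st-\phi(t)\}$. For $\lambda>0$,
\begin{equation}\label{Persp}
\lambda\phi^*(s/\lambda)=\sup_{t\in\dom\phi}\{st-\lambda\phi(t)\}.
\end{equation}
As is standard, the right side of (\ref{Persp}) defines the left side when $\lambda=0$. The dual objective, with values in $[-\infty,\infty)$, is
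\begin{equation}\label{G}
G(x,\lambda,\eta)\triangleq-\eta-\rho\lambda-\EE_\mu\Big[\lambda\phi^*\Big(\frac{-H(x,\theta)-\eta}{\lambda}\Big)\Big].
\end{equation}

\subsection{The duality theorem}

\begin{theorem}\label{Thm}
Under Assumption~\ref{Reg}, the following statements hold.
\begin{enumerate}
\item[(i)] $G$ is jointly concave on $\Delta_n\times[0,\infty)\times\RR$.
\item[(ii)] For every $x\in\Delta_n$, we have $v(x)=\max_{\lambda\ge0,\,\eta\in\RR}G(x,\lambda,\eta)$, and the maximum is attained. Consequently
\begin{equation}\label{Dual}
\max_{x\in\Delta_n}\ \min_{\nu\in\B_\phi(\mu)}\EE_\nu[H(x,\theta)]
=\max_{x\in\Delta_n,\ \lambda\ge0,\ \eta\in\RR}G(x,\lambda,\eta),
\end{equation}
and the two problems have the same optimal vectors $x$.
\item[(iii)] Every maximizer $(\lambda,\eta)$ of $G(x,\cdot,\cdot)$ is a pair of Lagrange multipliers for the radius and normalization constraints. That is, if $\nu$ is a worst-case prior at $x$, then $\lambda\,(I_\phi(\nu,\mu)-\rho)=0$ and, in each state, $\nu(\theta)/\mu(\theta)$ minimizes $t\,(H(x,\theta)+\eta)+\lambda\phi(t)$ over $t\in\dom\phi$.
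\end{enumerate}
\end{theorem}

In the proof, the adversary picks in each state a likelihood ratio $t(\theta)$ and an outlay $z(\theta)\ge\phi(t(\theta))$. The constraints become $\EE_\mu[z]=\rho$ and $\EE_\mu[t]=1$. We remove them in this order with the following observation.

\begin{lemma}\label{Ratio}
Let $f$ and $g$ be real affine functions on a convex set $C$. Suppose that $g$ takes both positive and negative values, and that $f\ge0$ wherever $g=0$. Then $f+cg\ge0$ on $C$ for some $c\in\RR$.
\end{lemma}

For the first constraint, the sign condition holds because $\rho>0$. For the second, it holds unless $1$ is an endpoint of $\dom\phi$. In that case the ball is $\{\mu\}$, and the multipliers can be written down directly.

\subsection{The zero multiplier}\label{s33}

The proof of Theorem~1 in \citet{Melo2026} takes $0\phi^*(s/0)$ to be $0$ for $s\le0$ and $+\infty$ for $s>0$, whereas the Average Value-at-Risk (AV@R) computation in that paper agrees with (\ref{Persp}). We cover both readings. Let $G_0$ denote (\ref{G}) under the former, so that $G_0=G$ whenever $\lambda>0$.

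\begin{proposition}\label{Zero}
Under Assumption~\ref{Reg}, $G_0$ is jointly concave, and
\[
\sup_{\lambda\ge0,\,\eta\in\RR}G_0(x,\lambda,\eta)=v(x)\qquad\text{for every }x\in\Delta_n.
\]
If $\phi$ is finite on $(0,\infty)$, then $G_0=G$ and the supremum is attained. In general, it is attained if and only if $v(x)=\min_\theta H(x,\theta)$ or $G(x,\cdot,\cdot)$ has a maximizer with $\lambda>0$.
\end{proposition}

Every divergence in Table~1 of \citet{Melo2026} is finite on $(0,\infty)$. The AV@R divergence is not, and it shows that with $G_0$ the supremum cannot always be replaced by a maximum.

\begin{example}\label{Ex}
Take one action and two equally likely states with payoffs $0$ and $1$, so that $H$ takes these two values. Let $\phi=0$ on $[0,3/2]$ and $\phi=+\infty$ elsewhere. The adversary can put probability at most $3/4$ on the first state, so $\upsilon^\star=1/4$. The function $G$ attains this value at $(\lambda,\eta)=(0,-1)$. However, $G_0(x,\lambda,\eta)=G(x,0,\eta)-\rho\lambda<1/4$ for $\lambda>0$, while $G_0(x,0,\eta)\le0$. Thus $G_0$ has no maximizer.
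\end{example}

\section{Final Remarks}\label{s4}

The proof of Theorem~\ref{Thm} shows what each hypothesis does. Convexity of $\phi$ allows two choices of the adversary to be mixed. Together, $\phi(1)=0$ and $\rho>0$ provide a choice that underspends the budget. Full support lets us describe every prior by a likelihood ratio, and lower semicontinuity serves only to make the minimum over the ball exist. The Shannon form of $H$ enters only through finiteness, continuity, and concavity in $x$. The theorem therefore holds, with the same proof, for any statewise value function with these three properties.

\appendix
\section{Proofs}\label{Proofs}

\subsection{Proof of Proposition \ref{Reduction}}\label{PfRed}

For a rule $P$, put
\[
h(x,\theta)\triangleq\sum_{a\in A}p_a(\theta)u(a,\theta)-\xi D(p(\theta)\|x),
\]
so that $F(P,\nu)=\EE_\nu[h(q_\nu,\theta)]$. Expanding the logarithms and using $D\ge0$ gives
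\begin{align}
h(x,\theta)&=H(x,\theta)-\xi D\big(p(\theta)\|p^x(\theta)\big)\le H(x,\theta),\label{a}\\
\EE_\nu[h(x,\theta)]&=F(P,\nu)-\xi D(q_\nu\|x)\le F(P,\nu).\label{b}
\end{align}
In each identity, one side is $-\infty$ exactly when the other is. For $P=P^x$, (\ref{a}) is an equality, so (\ref{b}) gives
\begin{equation}\label{c}
v(x)\le\min_{\nu\in\B}F(P^x,\nu).
\end{equation}

Now let $P$ be arbitrary. Mutual information is continuous in the prior, so $F(P,\cdot)$ has a minimizer $\nu^\star$ on $\B$. Given $\nu\in\B$ and $\epsilon\in(0,1)$, set $\nu_\epsilon=(1-\epsilon)\nu^\star+\epsilon\nu\in\B$ and $x_\epsilon=q_{\nu_\epsilon}$. By (\ref{b}) and (\ref{a}),
\begin{align*}
F(P,\nu^\star)\le F(P,\nu_\epsilon)
&=(1-\epsilon)\EE_{\nu^\star}[h(x_\epsilon,\theta)]+\epsilon\,\EE_\nu[h(x_\epsilon,\theta)]\\
&\le(1-\epsilon)F(P,\nu^\star)+\epsilon\,\EE_\nu[H(x_\epsilon,\theta)].
\end{align*}
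Hence $F(P,\nu^\star)\le\EE_\nu[H(x_\epsilon,\theta)]$. Letting $\epsilon\downarrow0$ and then minimizing over $\nu$, we obtain
\begin{equation}\label{d}
\min_{\nu\in\B}F(P,\nu)\le v(q_{\nu^\star})\le\upsilon^\star.
\end{equation}
If $x$ maximizes $v$, then $P^x$ achieves this upper bound by (\ref{c}). For any optimal $P$, both inequalities in (\ref{d}) are therefore equalities.\hfill$\square$

\subsection{Proof of Lemma \ref{Ratio}}\label{PfLemma}

Take $y,y'\in C$ with $g(y)>0>g(y')$. At their mixture with weights proportional to $1/g(y)$ and $1/|g(y')|$, we have $g=0$ and hence $f\ge0$. This says that
\[
-\frac{f(y)}{g(y)}\le\frac{f(y')}{|g(y')|}.
\]
Points of both kinds exist, so the supremum $c$ of the left side over all such $y$ is finite and lies between the two sides for all such $y,y'$. Thus $f+cg\ge0$ where $g\ne0$. Where $g=0$, this is the hypothesis.\hfill$\square$

\subsection{Proof of Theorem \ref{Thm}}\label{PfThm}

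Write $\EE$ for $\EE_\mu$ and $H$ for $H(x,\cdot)$. On the convex set
\[
S\triangleq\{(t,z)\in\RR^\Theta\times\RR^\Theta:\ t(\theta)\ge0\text{ and }z(\theta)\ge\phi(t(\theta))\text{ for all }\theta\},
\]
define
\[
\Lag\triangleq\EE[tH]+\lambda(\EE z-\rho)+\eta(\EE t-1).
\]

\emph{Step 1 (concavity and the upper bound).} For $\lambda\ge0$, minimizing state by state and using (\ref{Persp}) gives
\begin{equation}\label{Inf}
G(x,\lambda,\eta)=\inf_{(t,z)\in S}\Lag.
\end{equation}
Since $t\ge0$, each $\Lag$ is concave in $(x,\lambda,\eta)$, and so is the infimum. This proves (i).

The priors in $\B_\phi(\mu)$ are exactly the products $\nu=t\mu$ with $(t,z)\in S$, $\EE t=1$, and $\EE z=\rho$. Indeed, such a point has $I_\phi(\nu,\mu)\le\EE z=\rho$; conversely, take $t=\nu/\mu$ and $z=\phi(t)+\rho-I_\phi(\nu,\mu)$. At these points $\Lag=\EE[tH]=\EE_\nu[H]$. Hence $G(x,\lambda,\eta)\le v(x)$, and for (ii) it remains to fix $x$ and find $\lambda\ge0$ and $\eta$ with $\Lag\ge v(x)$ on $S$.
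\smallskip

\emph{Step 2 (the multipliers).} Suppose that $1$ is interior to $\dom\phi$. Apply Lemma~\ref{Ratio} on $S\cap\{\EE t=1\}$ to
\[
f=\EE[tH]-v(x),\qquad g=\EE z-\rho.
\]
By Step 1, $f\ge0$ where $g=0$. The points $t\equiv1$, $z\equiv r$ with $r\ge0$ give $g=r-\rho$, which takes both signs. We obtain $\lambda$ with $f+\lambda g\ge0$ on $S\cap\{\EE t=1\}$, and letting $r\to\infty$ shows that $\lambda\ge0$.

Apply Lemma~\ref{Ratio} again, now on $S$, to the functions $f+\lambda g$ and $\EE t-1$. The latter takes both signs at constant $t$ near $1$. We obtain $\eta$ with
\[
\Lag-v(x)=f+\lambda g+\eta(\EE t-1)\ge0\quad\text{on }S.
\]

If $1$ is not interior to $\dom\phi$, this interval lies in $[1,\infty)$ or in $[0,1]$. Take $\lambda=0$, with $\eta=-\min_\theta H$ in the first case and $\eta=-\max_\theta H$ in the second. Then, on $S$,
\[
\Lag=\EE[H]+\EE[(t-1)(H+\eta)]\ge\EE[H]\ge v(x).
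\]
Thus $v(x)=\max_{\lambda\ge0,\eta}G(x,\lambda,\eta)$ for every $x$, and maximizing over $x$ completes (ii).
\smallskip

\emph{Step 3 (the case of equality).} Let $(\lambda,\eta)$ and $\nu$ be as in (iii). At $t=\nu/\mu$ and $z=\phi(t)$,
\[
v(x)=G(x,\lambda,\eta)\le\Lag=v(x)+\lambda\big(I_\phi(\nu,\mu)-\rho\big)\le v(x).
\]
So $\lambda(I_\phi(\nu,\mu)-\rho)=0$, and $(t,z)$ attains the infimum in (\ref{Inf}), hence attains it in each state. This is (iii).\hfill$\square$

\subsection{Proof of Proposition \ref{Zero}}

At $\lambda=0$, the definition of $G_0$ replaces $\sup_{t\in\dom\phi}st$ by $\sup_{t\ge0}st$. Hence $G_0\le G$, with equality if $\dom\phi\supseteq(0,\infty)$. Moreover,
\[
G_0(x,0,\eta)=\inf_{t\in[0,\infty)^\Theta}\{\EE[tH]+\eta(\EE t-1)\}
\]
is concave in $(x,\eta)$. If two points do not both have $\lambda=0$, every strict convex combination of them has $\lambda>0$. There $G_0=G$, so the concavity inequality for $G_0$ follows from that for $G$ and from $G\ge G_0$.

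By lower semicontinuity, $\phi\ge-M$ on $[0,2]$ for some $M\ge0$. For $t>2$, convexity and $\phi(1)=0$ give $\phi(t)\ge(t-1)\phi(2)\ge-M(t-1)$. Hence $\phi(t)+M(t-1)\ge-2M$ for all $t\ge0$. If $(\lambda,\eta)$ maximizes $G(x,\cdot,\cdot)$, then (\ref{Inf}) gives, for every $\epsilon>0$,
\[
G_0(x,\lambda+\epsilon,\eta+\epsilon M)=G(x,\lambda+\epsilon,\eta+\epsilon M)\ge v(x)-\epsilon(2M+\rho).
\]
Since $G_0\le G\le v(x)$, the supremum of $G_0(x,\cdot,\cdot)$ is $v(x)$.

Finally, $G_0(x,0,\eta)$ equals $-\eta$ if $\eta\ge-\min_\theta H(x,\theta)$ and $-\infty$ otherwise, so its maximum over $\eta$ is $\min_\theta H(x,\theta)$. As $G_0=G$ for $\lambda>0$, the attainment criterion follows.\hfill$\square$

\end{document}
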